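# The global convergence rate of multigrid with adaptive restriction for obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** MGProx and truncated monotone multigrid exclude from the coarse correction every variable that sits at a kink of the objective. The only global rate known for such methods is that of their smoother, which is $1-O(h^2)$ on a mesh of size $h$. We determine the true worst-case rate for the Laplacian obstacle problem with smooth, nondegenerate data. First we show that, in every dimension and from every feasible point, each two-level cycle with a Galerkin coarse problem contracts the energy error by $1-ch$. This is the rate of Nesterov's method, obtained without momentum. Next we show that the order $h$ is sharp for every such problem with a nonempty contact set. In two dimensions, a V-cycle of linear cost contracts by $1-ch/\log^2(1/h)$. The proofs rest on a new inequality for the flux into an arbitrary frozen set, and need no regularity of the free boundary. Lastly, we show that for general strongly convex problems even an exact coarse correction gives no worst-case gain over the smoother.

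## 1. Introduction

We study multigrid with adaptive restriction on the obstacle problem
$$
\min_u \int_{(0,1)^d}\tfrac12|\nabla u|^2-qu\qquad\text{s.t.}\quad u\ge\phi,\quad u=0\text{ on the boundary},\tag{1.1}
$$
discretized by finite differences with mesh size $h=1/n$.

**(Assumption)** The load $q$ is Lipschitz, $\phi\in C^3([0,1]^d)$, and $\phi<0$ on the boundary.

**The known rate ignores the coarse level.** Ang, De Sterck and Vavasis [1] proved that MGProx converges with the factor $1-\mu/L$ of the proximal gradient method, where $L$ and $\mu$ are the smoothness and strong convexity constants. For (1.1), $\mu/L$ is of order $h^2$. They conjectured that a tighter bound exists, and asked how the multilevel process improves convergence.

**The difficulty is the frozen set.** The coarse correction cannot lift a node off the obstacle. Only the smoother can, and a later correction may put the node back. The set of frozen nodes is therefore neither monotone along the iteration nor geometrically regular.

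**This work: the coarse level gains exactly a square root.** We prove an estimate that holds for all frozen sets at once. It improves $h^2$ to $h$, and no further improvement is possible.

### 1.1. The discrete problem and notation

Let $\Omega=\{1,\dots,n-1\}^d$ and $\partial\Omega=\{0,\dots,n\}^d\setminus\Omega$. Write $j\sim i$ for nearest neighbors and $\Delta x_i=\sum_{j\sim i}(x_j-x_i)$. In the variables $x_i=n^2(u_i-\phi(hi))$, the discrete energy equals $h^{d+2}F(x)$ up to a constant, where
$$
F(x)=\frac12\sum_{\text{edges }ij}(x_i-x_j)^2-\sum_{i\in\Omega}b_ix_i,\qquad b_i=q(hi)+n^2\Delta[\phi(h\,\cdot)]_i .
$$
A vector is *feasible* if $x\ge0$ in $\Omega$ and $x_i=-n^2\phi(hi)$ on $\partial\Omega$. Let $x^*$ be the feasible minimizer and $F^*=F(x^*)$. The energy error is $\mathcal E(x)=h^{d+2}(F(x)-F^*)$.

The residual is $r(x)=\Delta x+b$. Let $A$ be $-\Delta$ with zero boundary values, and put $L=4d\ge\|A\|$. Unmarked norms are Euclidean. For $e$ vanishing on $\partial\Omega$,
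$$
F(x+e)=F(x)-\langle r(x),e\rangle+\tfrac12\|e\|_A^2.\tag{1.2}
$$

The problem is *nondegenerate* if, for some $\beta>0$,
$$
b_i\le-\beta\quad\text{whenever } x_i^*\le\beta n^2.\tag{ND}
$$
This is the discrete form of the usual condition that $q+\nabla^2\phi$ is negative near the contact set. It holds, for instance, for a strongly concave obstacle without load, and for a flat obstacle under a constant downward load.

The constants $C,c>0$, and those in $\lesssim$ and $\asymp$, depend only on $d,q,\phi$, and on $\beta$ when (ND) is assumed. In particular $|b_i|\lesssim1$, and $|b_i-b_j|\lesssim1/n$ for $i\sim j$.

### 1.2. Multigrid with adaptive restriction

The proximal gradient step is $\mathcal S(x)=(x+r(x)/L)_+$. Let $n$ be even, and let $\overline P$ be multilinear interpolation from the grid of size $2h$. For $K\subset\Omega$, let $B_K$ be the diagonal matrix that sets the entries in $K$ to zero.

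**Algorithm 1** (one two-level cycle, with $\nu\ge1$ smoothing steps).

1. $y=\mathcal S(x)$. *(pre-smoothing)*
2. $K=\{i:y_i=0\}$ and $P=B_K\overline P$. *(adaptive restriction)*
3. $z$ minimizes $F$ over the feasible vectors $y+P\xi$. *(coarse correction)*
4. $x^+=\mathcal S^{\nu-1}(z)$. *(post-smoothing)*

This is two-level MGProx with the Galerkin coarse objective $\xi\mapsto F(y+P\xi)$. That objective already has the first-order coherence which the $\tau$-correction of [1] enforces.

### 1.3. Contributions

1. Under (ND), every cycle of Algorithm 1 contracts $\mathcal E$ by $1-ch$. Without (ND), a rate of this order holds down to any fixed tolerance. See Theorem 2.4. The main ingredient is the flux inequality of Theorem 2.5.
2. The order $h$ is sharp for every nondegenerate problem with contact. See Theorem 2.6.
3. For $d=2$, a V-cycle with one proximal gradient step per level contracts by $1-ch/\log^2(1/h)$. See Theorem 4.1.
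4. On the full problem class of [1], the factor $1-\mu/L$ is sharp up to a constant, even with exact solves on all free variables. See Theorem 5.1.

Thus the tighter bound conjectured in [1] exists for (1.1) and does not exist in general. The minimal surface energy used in the experiments of [1] is not covered here.

### 1.4. Literature review

**Methods that freeze variables.** Multigrid for obstacle problems goes back to Brandt and Cryer [3] and Mandel [10]. Kornhuber [9] introduced truncated coarse basis functions. He proved global convergence, and a rate that applies once the contact set has been identified. See [7] for a survey and [8] for Newton variants. To our knowledge, no global rate better than the smoother's was known for such cycles.

**Methods that do not.** Without truncation, global rates were obtained by Tai [13] and Badea [2], and sharp ones in [16]. In two dimensions they depend only polylogarithmically on $h$. Chen, Peng and Wang [5] solve such problems in nearly linear time by a different recursion. Theorem 2.6 shows that freezing cannot match these bounds from a poor initial guess.

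**Exact active-set methods.** Papadopoulos and Hintermüller [12] study how the iteration count of the primal-dual active set method grows under refinement. The closest upper bound is that of Cui, Wei and Yang [6], who prove a square-root bound on the number of active-set expansions for PageRank. Their free set only grows, and each restricted system is solved to high accuracy. A multigrid cycle has neither property.

| Work | Freezes variables | Inner solve | Global rate |
|---|---|---|---|
| [8, 9] | yes | one cycle | none |
| [1] | yes | one cycle | that of the smoother |
| [6] | yes, never refreezes | high accuracy | square root, over blocks of steps |
| This work | yes | one cycle | square root, at every step |

**Borrowed ideas.** Combining the differentiated equation with nondegeneracy is Caffarelli's method for measuring the free boundary of a solution [4]. We apply it to functions that are not solutions. Our weight is a superharmonic majorant, as in the theory of capacitary inequalities [11]. The decompositions in Lemma 2.3 and Theorem 4.1 follow [13] and [2]. Theorem 5.1 uses smooth convex interpolation [14].

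### 1.5. Organization

Section 2 treats the two-level method, and Section 3 proves the flux inequality. Section 4 treats the V-cycle, and Section 5 general convex problems. Section 6 concludes. Three supporting lemmas are proved in the appendix.

## 2. The two-level method

### 2.1. Efficient cycles

For $K\subset\Omega$, let $x^K$ minimize $F$ over the feasible vectors that vanish on $K$. This is the best result that a coarse correction with frozen set $K$ could return.

**Definition 2.1.** A *cycle* is Algorithm 1 with step 3 replaced by any choice of a feasible $z$ that vanishes on $K$. For $0<\theta\le1$, the cycle is *$\theta$-efficient* if
$$
F(x)-F(z)\ge\theta\,\big(F(x)-F(x^K)\big).
$$

**Lemma 2.2 (Smoothing).** Let $x$ be feasible, $y=\mathcal S(x)$, $K=\{y=0\}$ and $\delta_0=F(x)-F(y)$. Then $b\le0$ on $K$, and both $\|r(y)_+\|^2$ and $\|B_Kr(y)\|^2$ are at most $2L\delta_0$.

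*Proof.* Since $x\ge0$ and $L\ge2d$, we have $x+r(x)/L\ge b/L$. This gives the first claim. Next, $r(x)\le L(y-x)$ with equality off $K$. Hence $r(y)\le(L-A)(y-x)$ with equality off $K$. Finally, $\|L-A\|\le L$, and sufficient descent gives $\delta_0\ge\frac L2\|y-x\|^2$. ∎

For $m\ge0$, define the coarse vector $(Im)_p=\min\{m_i:\overline P_{ip}>0\}$. Then $0\le\overline PIm\le m$.

**Lemma 2.3.** Algorithm 1 is $\theta$-efficient with $\theta$ depending only on $d$.

*Proof.* Put $e=x^K-y=e_+-e_-$ and $w=\overline P(Ie_+-Ie_-)$. Both vanish on $K$. Since $w\ge-e_-\ge-y$, the vector $y+\varepsilon w$ is admissible in step 3 for $0<\varepsilon\le1$.

At each node, $e_\pm-\overline PIe_\pm$ is at most the oscillation of $e_\pm$ within distance 2, with boundary zeros included. Thus $\|e-w\|\lesssim\|e\|_A$, and so $\|w\|_A\lesssim\|e\|_A$. With $\delta_1=F(y)-F(z)$, Lemma 2.2 and (1.2) give
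$$
\langle r(y),e-w\rangle\lesssim\sqrt{\delta_0}\,\|e\|_A,\qquad \langle r(y),w\rangle\le\delta_1/\varepsilon+C\varepsilon\|e\|_A^2.
$$
For a small constant $\varepsilon$ we obtain $F(y)-F(x^K)=\langle r(y),e\rangle-\frac12\|e\|_A^2\lesssim\delta_0+\delta_1$. ∎

### 2.2. Linear convergence rate

**Theorem 2.4.** Let $x^0$ be feasible, and let $x^k$ be produced by $\theta$-efficient cycles.

(a) If (ND) holds, then for all $k$,
$$
\mathcal E(x^{k+1})\le(1-c\theta h)\,\mathcal E(x^k).
$$

(b) Without (ND), for every $\varepsilon>0$ there is $c_\varepsilon>0$, independent of $h$, such that $\mathcal E(x^k)\le\varepsilon+(1-c_\varepsilon\theta h)^k\mathcal E(x^0)$.

The theorem follows from the next inequality. Strong convexity alone gives it with $n^2$ in place of $n$.

**Theorem 2.5 (Flux inequality).** Let $K$ be any subset of $\{b\le0\}$, and let $v=r(x^K)_+$.

(a) If (ND) holds, then $F(x^K)-F^*\le Cn\|v\|^2$.

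(b) Without (ND), $F(x^K)-F^*\le C_\varepsilon n\|v\|^2+\varepsilon n^{d+2}$ for every $\varepsilon>0$.

*Proof of Theorem 2.4.* Consider a cycle that starts at $x$. By optimality of $x^K$,
$$
\|A(x^K-y)\|^2\le L\|x^K-y\|_A^2\le2L\big(F(y)-F(x^K)\big).
$$
Since $r(x^K)=r(y)-A(x^K-y)$, Lemma 2.2 gives $\|v\|^2\le4L(F(x)-F(x^K))$. The same lemma shows that Theorem 2.5 applies to $K$. Under (ND) we conclude that
$$
F(x)-F^*\le(1+Cn)\big(F(x)-F(x^K)\big)\le\frac{1+Cn}{\theta}\big(F(x)-F(x^+)\big).
$$
This proves (a). In case (b), the same computation contracts $\mathcal E-\varepsilon$. ∎

*Remark (Exact penalty).* In [1] the constraint is replaced by a penalty $\Lambda\sum_i(-x_i)_+$. If $\Lambda\ge\max|b|$, its proximal gradient step equals $\mathcal S$ at feasible points, and replacing $z$ by $z_+$ does not increase the penalized energy. So Lemma 2.3 and Theorem 2.4 also hold for the penalized method, provided that the coarse correction is followed by this clipping.

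### 2.3. The rate is sharp

**Theorem 2.6.** Assume (ND), that $x^*$ has a zero, and that $n\ge C$. There is a feasible $x^0$ with $\mathcal E(x^0)\asymp1$ such that every sequence of cycles satisfies
$$
\mathcal E(x^k)\ge c\,\mathcal E(x^0)\qquad\text{for all }k\le c/(\nu h).
$$

*Proof.* Decrease $\beta$ so that $x^*\ge\beta n^2$ on $\partial\Omega$. By Lemma 3.1(a) below, $x^*$ changes by $O(n)$ along an edge. Hence $\Omega$ contains a box of radius $4\varrho$, with $\varrho\asymp n$, on which $\beta n^2/4\le x^*\le3\beta n^2/4$. On this box $b<0$ and $r(x^*)=0$.

Let $x^0$ be $x^*$ times a cutoff with slope $O(1/n)$ that is 0 on the concentric box of radius $2\varrho$ and 1 outside radius $3\varrho$. Then $F(x^0)-F^*=\frac12\|x^0-x^*\|_A^2\lesssim n^{d+2}$.

A smoothing step shrinks the box of zeros by at most one layer, and a coarse correction does not shrink it. So for $k\nu\le\varrho$, the iterate $x^k$ vanishes on the box of radius $\varrho$. Poincaré's inequality gives
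$$
F(x^k)-F^*\ge\tfrac12\|x^k-x^*\|_A^2\gtrsim n^{-2}\|x^k-x^*\|^2\gtrsim n^{d+2}.\qquad∎
$$

## 3. Proof of the flux inequality

The vector $v$ is the excess flux into the frozen set. We must show that it cannot be spread too thinly. The flux has to cross the low level sets of $x^K$, and nondegeneracy forces it to cross where $x^K$ is steep. The slope is almost subharmonic, so steepness there forces steepness at the frozen nodes, which makes $\|v\|$ large.

We divide the proof into five lemmas:

- Lemma 3.1 collects elementary bounds.
- Lemma 3.2 constructs the variable level at which the flux is measured.
- Lemma 3.3 shows that the slope is almost subharmonic.
- Lemma 3.4 bounds the contribution of the steep nodes.
- Lemma 3.5 is the flux balance.

### 3.1. Setting

In this section $x=x^K$, $r=r(x)$ and $e=x^*-x$. Fix a smooth positive function $\Xi$ that is the identity on the boundary values of $-\phi$, and put $X_i=n^2\Xi(-\phi(hi))$. Then $X=x$ on $\partial\Omega$ and $X\asymp n^2$. For $m\le3$, the $m$th differences of $X$ in the cube are $O(n^{2-m})$.

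Extend all grid functions to the torus $(\mathbb Z/2n\mathbb Z)^d$ by even reflection in the faces of the cube. The torus splits into three sets:

- $\Gamma$, the images of $\partial\Omega$, on which we set $r=v=0$;
- $Z=\{x=0\}$;
- $W$, the remaining nodes.

Unmarked sums run over the torus, which multiplies $\|v\|^2$ by $2^d$. Let $\Gamma_2$ be the set of nodes within distance 2 of $\Gamma$. Define
$$
D=\sum ve,\qquad \omega_i=\begin{cases}n^{-1},&i\in\Gamma_2,\\ n^{-2},&\text{otherwise,}\end{cases}\qquad H_i=n+\max_{j\sim i}|e_j-e_i|+e_i1_{\Gamma_2}(i).
$$

**Lemma 3.1 (Elementary bounds).**

(a) $0\le x\le x^*\lesssim n^2$, and $|x_i^*-x_j^*|\lesssim n$ for $i\sim j$.

(b) On $W$, $\Delta x=-b$. On $Z$, $b\le0$ and $v\le\Delta x\le v+C$. Off $\Gamma$, $-v\le\Delta e\le C$.

(c) $F(x)-F^*\le D$, $\ \sum_{\rm edges}(e_i-e_j)^2\le D$, and $D\lesssim n^2\|v\|^2$.

(d) Off $\Gamma$, $b_+\lesssim(x/n^2)^{1/3}$.

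The proof is in the appendix. By (c), it suffices to bound $D$, and we may assume that $D>0$ and that $n$ is large.

We choose parameters in the following order: a large constant $M\ge1$, a small $a\in(0,1]$, and a small $\lambda\in(0,1]$. Put $\tau=(M/a)^2$, and take $n$ so large that $\tau\le\lambda^2n^2$. The symbols $C$ and $\lesssim$ do not depend on $M,a,\lambda$. The symbols $C_a$ and $\lesssim_a$ may depend on $M$ and $a$, but not on $\lambda$.

**Lemma 3.2 (The weight).** There is an even function $t>0$ with
$$
\lambda^2e^2/n^2\le t\lesssim\lambda^2n^2,\qquad \Delta t\le\omega t,\qquad t_j\asymp t_i\ \ (j\sim i),\tag{3.1}
$$
and with the following property. Put
$$
s=t+\tau,\quad T_i=\max_{j\sim i}\frac{|t_j-t_i|}{t_i},\quad N=tT+\frac sn,\quad V=\sum v\sqrt t,\quad E=\|v\|^2+\lambda V.
$$
Then
$$
\lambda D/n\le V,\qquad \sum t\lesssim\lambda nV,\tag{3.2}
$$
$$
\sum\omega tH\lesssim E,\qquad \sum t\sqrt s\,T^2+\sum\frac{tN^2}{s^{3/2}}\lesssim_aE.\tag{3.3}
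$$

The proof is in the appendix. Our aim is $V\lesssim\|v\|^2$. Terms of size $C_aE$ are harmless because $\lambda$ is chosen after $a$.

Define the *slope*
$$
G_i=\max_{j\sim i}\Big|x_j-\frac{X_j}{X_i}x_i\Big|.
$$
It differs from $\max_{j\sim i}|x_j-x_i|$ by $O(x_i/n)$, so $G\lesssim H$. The factor $X_j/X_i$ makes the differences along $\Gamma$ vanish.

**Lemma 3.3 (The slope is almost subharmonic).** Let $M$ be large and $G_i\ge M$. If $i\in Z$, then $G_i\le\Delta x_i\lesssim v_i$. If $i\notin Z$, then
$$
\Delta G_i\ge-C\omega_iH_i-\frac C{x_i}\sum_{j\sim i}v_j^2.
$$

The proof is in the appendix.

### 3.2. The steep nodes

Put
$$
\rho=\frac xs,\qquad R_i=\max_{j\sim i}|\rho_j-\rho_i|,\qquad \zeta=\frac{t}{\sqrt s\,(1+\rho)^2}.
$$
The identity
$$
x_j-x_i=s_j(\rho_j-\rho_i)+\rho_i(t_j-t_i)\tag{3.4}
$$
gives
$$
G\le C_1(sR+\rho N),\qquad sR\le C_1(G+\rho N),\tag{3.5}
$$
with $C_1\lesssim1$. For $i\notin Z$ and $j\sim i$ we have $x_j\lesssim x_i+1$. On $W$ this follows from $\Delta x=-b$, and on $\Gamma$ from $x_i\asymp n^2$. Therefore
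$$
R\lesssim1+\rho,\qquad G\lesssim s(1+\rho)\qquad\text{off }Z.\tag{3.6}
$$

**Lemma 3.4.** If $M$ is large, then
$$
\sum_{W\cup\Gamma}\frac{t\sqrt s\,R^2}{(1+\rho)^3}\le Ca^2\sum_{W\cup\Gamma}\zeta+C_aE.
$$

*Proof.* Fix an integer $k\ge0$, and put
$$
a_k=2^ka,\quad \gamma=\frac M{a_k^2},\quad \eta(\rho)=\frac{1-\exp(-\gamma\rho)}\gamma,\quad w=(G-a_k\sqrt s)_+,\quad \psi=t\,\eta(\rho).
$$
Then $1/\gamma\le4^k$ and $0\le\psi\le\min(x,t/\gamma)$. Wherever $w>0$ we have $G>a\sqrt\tau=M$, so Lemma 3.3 applies. We estimate both sides of the identity $\sum\psi\Delta w=\sum w\Delta\psi$. All constants below are independent of $k$.

*Step 1 (The left side).* Where $w=0$, we have $\Delta w\ge0$. Where $w>0$, we have $\Delta w\ge\Delta G-a_k\Delta\sqrt s$. By concavity and (3.1), $\Delta\sqrt s\le\Delta t/(2\sqrt s)\le Cn\omega$. Since $\psi=0$ on $Z$, Lemma 3.3 and (3.3) give
$$
\sum\psi\Delta w\ge-\frac{C(1+a_k)}\gamma\sum\omega tH-C\|v\|^2\ge-C8^kE.\tag{3.7}
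$$

*Step 2 (A bound for $\Delta\psi$).* On $Z$ we have $\Delta\psi\le\Delta x$, so $w\Delta\psi\le Cv^2$ by Lemma 3.3.

Let $i\notin Z$, and write $\delta_j=\rho_j-\rho_i$. Quantities without an index are evaluated at $i$. The inequality $\exp(-z)-1+z\ge z^2/(2+|z|)$ yields
$$
\Delta\psi=\eta(\rho)\Delta t+\sum_{j\sim i}t_j\big(\eta(\rho_j)-\eta(\rho)\big)\le\eta(\rho)\Delta t+\exp(-\gamma\rho)\Big(\sum_{j\sim i}t_j\delta_j-c_2tQ\Big),
$$
where $Q=\gamma R^2/(1+\gamma R)$ and $c_2\gtrsim1$. From $t_j=\frac ts s_j+\frac\tau s(t_j-t)$ and (3.4),
$$
\sum_{j\sim i}t_j\delta_j=\frac ts(\Delta x-\rho\Delta t)+\frac\tau s\sum_{j\sim i}(t_j-t)\delta_j.
$$
The total coefficient of $\Delta t$ is $\eta(\rho)-\frac ts\rho\,\eta'(\rho)$. It lies in $[0,1/\gamma]$ because $\eta$ is concave and $\eta(0)=0$.

On $W$ we have $\Delta x\le C$. On $\Gamma$ we have $\Delta x\le\Delta x^*\le Cn$, and
$$
\frac ts\,n\exp(-\gamma\rho)\le\frac{nt}{\gamma x}\lesssim\frac{\omega t}\gamma.
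$$
In both cases, for some $C_2\lesssim1$,
$$
\Delta\psi\le\frac{C\omega t}\gamma+t\exp(-\gamma\rho)\Big[\frac{C_2}s+C_2\frac\tau sTR-c_2Q\Big].\tag{3.8}
$$

*Step 3 (Absorption).* Multiply (3.8) by $w$ and sum over $W\cup\Gamma$. Since $w\lesssim H$, the first term contributes at most $C4^kE$.

Young's inequality gives
$$
C_2\frac\tau sTR\le\frac{c_2}3Q+C\frac{\tau^2}{s^2}T^2\Big(\frac1\gamma+R\Big).
$$
By (3.6), the last term multiplied by $wt\exp(-\gamma\rho)$ is at most $C\tau16^ktT^2$. By (3.3), its sum is at most $C_a16^kE$.

For the term $C_2/s$, consider a node with $w>0$. There are two cases.

- If $G\ge2C_1\rho N$, then (3.5) gives $R\ge a_k/(2C_1\sqrt s)$. Hence $Q\ge\frac12\min(\gamma R^2,R)\gtrsim M/s$. For large $M$ this implies $C_2/s\le c_2Q/3$.
- If $G<2C_1\rho N$, then $w\le G^2/(a\sqrt s)\lesssim_a\rho^2N^2/\sqrt s$. Hence $wt\exp(-\gamma\rho)/s\lesssim_a16^ktN^2/s^{3/2}$, and (3.3) applies.

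Combining these bounds with (3.7) gives
$$
\sum_{W\cup\Gamma}w\,t\exp(-\gamma\rho)\,Q\lesssim_a16^kE.\tag{3.9}
$$

*Step 4 (Summing over $k$).* Call a node of $W\cup\Gamma$ *steep* if $G\ge2a\sqrt{s(1+\rho)}$. At a steep node with $4^k\le1+\rho<4^{k+1}$, we have $w\ge a_k\sqrt s$ and $\gamma\rho+\gamma R\lesssim_a1$. Its term in (3.9) is therefore $\gtrsim_a2^{-k}t\sqrt s\,R^2$. Thus
$$
\sum_{\rm steep}\frac{t\sqrt s\,R^2}{(1+\rho)^3}\lesssim_a\sum_{k\ge0}\frac{32^k}{64^k}E=2E.
$$
At every other node of $W\cup\Gamma$, (3.5) gives
$$
\frac{t\sqrt s\,R^2}{(1+\rho)^3}\lesssim a^2\zeta+\frac{tN^2}{s^{3/2}}.
$$
Now (3.3) completes the proof. ∎

### 3.3. The flux balance

**Lemma 3.5.** If $M$ is large, then for some $C_3\lesssim1$,
$$
\frac12\sum_Z\zeta\,\Delta x\le\sum_W\zeta\,(b+C_3a^2)+C_aE.
$$

*Proof.* Summation by parts gives $\sum\zeta\Delta x=-\sum_{\rm edges}(\zeta_j-\zeta_i)(x_j-x_i)$. Assign each edge to an endpoint $i$ with $\rho_i\le\rho_j$. By (3.1) and (3.4),
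$$
|\zeta_j-\zeta_i|\lesssim\zeta_i\Big(T_i+\frac{R_i}{1+\rho_i}\Big),\qquad |x_j-x_i|\lesssim s_i(R_i+\rho_iT_i).
$$
Consequently
$$
\sum\zeta\Delta x\le C\sum\frac{t\sqrt s\,R^2}{(1+\rho)^3}+C\sum t\sqrt s\,T^2.\tag{3.10}
$$
The last sum is $\lesssim_aE$, and Lemma 3.4 bounds the part of the first sum outside $Z$.

On $Z$ we have $R\lesssim\Delta x/s$. Also $0\le\Delta x\le v+C$, which implies $(\Delta x)^2\le v^2+2C\Delta x$. Hence
$$
t\sqrt s\,R^2\lesssim\frac{\zeta(\Delta x)^2}s\lesssim v^2+\frac{\zeta\Delta x}\tau\qquad\text{on }Z.
$$
Since $\tau\ge M^2$, for large $M$ the last term contributes at most $\frac12\sum_Z\zeta\Delta x$ to (3.10).

On $\Gamma$ we have $\zeta=ts^{3/2}/(s+x)^2\lesssim\omega t$ and $|\Delta x|\lesssim H$. So $\sum_\Gamma\zeta(1+|\Delta x|)\lesssim E$. Finally, $\Delta x=-b$ on $W$. Rearranging (3.10) proves the lemma. ∎

Now we can prove the flux inequality.

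*Proof of Theorem 2.5.* By Lemma 3.1(d) and $s\lesssim\lambda^2n^2$, we have $b_+\lesssim\lambda^{2/3}\rho^{1/3}$. Hence on $W$,
$$
\zeta\,(b+C_3a^2)\le C(a^2+\lambda^{2/3})\frac t{\sqrt{s+x}}.\tag{3.11}
$$
A node with $v>0$ lies in $Z$ and has $\Delta x=v-b\ge v$. If also $t\ge\tau$, then
$$
v\sqrt t\le\sqrt2\,\zeta\Delta x.\tag{3.12}
$$

(a) Consider a node with $v>0$ and $t<\tau$. There $x^*=e\le n\sqrt\tau/\lambda\le\beta n^2$ for large $n$. So (ND) gives $\Delta x\ge\beta$, and
$$
v\sqrt t\le\frac{\beta t}{\sqrt{2\tau}}+C_av^2\le\zeta\Delta x+C_av^2.
$$
Together with (3.12), this shows that $V\le\sqrt2\sum_Z\zeta\Delta x+C_a\|v\|^2$.

Take $C_3a^2\le\beta$. By (ND), the left side of (3.11) can be positive only where $e+x>\beta n^2$. At such a node $s+x\ge\lambda^2e^2/n^2+x\gtrsim\lambda^2n^2$. By (3.2), the sum of $t/\sqrt{s+x}$ over these nodes is $\lesssim V$. Lemma 3.5 now gives
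$$
V\le C(a^2+\lambda^{2/3})V+C_a\lambda V+C_a\|v\|^2.
$$
Fix $a$, and then $\lambda$, so that the coefficient of $V$ on the right is at most $\frac12$. Then $D\le nV/\lambda\le(2C_a/\lambda)\,n\|v\|^2$.

(b) The nodes with $t<\tau$ contribute at most $\|v\|^2+\tau(2n)^d$ to $V$. Also $t/\sqrt{s+x}\lesssim\lambda n$ everywhere. So (3.11), (3.12) and Lemma 3.5 give
$$
V\le C(a^2+\lambda^{2/3})\lambda n^{d+1}+C_a\big(\lambda V+\|v\|^2+n^d\big).
$$
Choose $a$ small, then $\lambda$ small, then $n$ large, and use $D\le nV/\lambda$. ∎

## 4. A multi-level method

Let $d=2$ and $n=2^{J+1}$ with $J\ge1$. Level $\ell\in\{0,\dots,J\}$ consists of the nodes of $\Omega\cap2^\ell\mathbb Z^2$. Let $\overline P_\ell$ be bilinear interpolation from level $\ell$ to level $\ell-1$, and let $I_\ell$ be the corresponding minimum operator of Section 2.1. Put $\Pi_\ell=\overline P_1\cdots\overline P_\ell$. Its columns $\pi_{\ell,p}$ are the hat functions of level $\ell$. Define
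$$
\|\xi\|_\ell^2=9\sum_p\|B_K\pi_{\ell,p}\|_A^2\,\xi_p^2.
$$
Each truncated hat is $A$-orthogonal to all but nine hats of its level, so $\|B_K\Pi_\ell\xi\|_A\le\|\xi\|_\ell$. Coordinates whose truncated hat vanishes are kept at zero.

**Algorithm 2** (one V-cycle).

1. Set $z_0=y=\mathcal S(x)$ and $K=\{y=0\}$. Set the slack $s_0=y$ off $K$ and $s_0=+\infty$ on $K$.
2. For $\ell=1,\dots,J$, take one proximal gradient step:
$$
\xi_\ell=\operatorname*{argmin}_{\xi\ge-I_\ell s_{\ell-1}}\Big\{\tfrac12\|\xi\|_\ell^2-\langle r(z_{\ell-1}),B_K\Pi_\ell\xi\rangle\Big\},
$$
$$
z_\ell=z_{\ell-1}+B_K\Pi_\ell\xi_\ell,\qquad s_\ell=I_\ell s_{\ell-1}+\xi_\ell.
$$
3. Return $x^+=\mathcal S^{\nu-1}(z_J)$.

By induction $z_\ell\ge\Pi_\ell s_\ell\ge0$ off $K$, so all iterates are feasible. This is truncated monotone multigrid [9] with a projected Jacobi smoother. With residuals and Galerkin matrices formed recursively, it costs $O(\nu n^2)$ operations. Feasible descent steps on the way back up may be added without affecting the result.

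**Theorem 4.1.** Algorithm 2 is $\theta$-efficient with $\theta\gtrsim J^{-2}$. In particular, under (ND),
$$
\mathcal E(x^+)\le\Big(1-\frac{ch}{\log^2(1/h)}\Big)\mathcal E(x)\qquad\text{for every feasible }x.
$$

*Proof.* Let $\delta_0$ be as in Lemma 2.2, $\delta_\ell=F(z_{\ell-1})-F(z_\ell)$, and $\delta=\sum_{\ell\ge0}\delta_\ell$. For $\ell\ge1$ and every admissible $\xi$,
$$
\delta_\ell\ge\tfrac12\|\xi_\ell\|_\ell^2,\qquad \delta_\ell\ge\langle r(z_{\ell-1}),B_K\Pi_\ell\xi\rangle-\tfrac12\|\xi\|_\ell^2.\tag{4.1}
$$
Put $e=x^K-y$ and $Y^2=\|e\|_A^2+\delta$. We treat $e_+$ and $e_-$ separately.

*Step 1 (Decomposition).* Put $c_0=m_0=e_\pm$ and $c_\ell=I_\ell m_{\ell-1}$ for $1\le\ell\le J$. For $e_+$ set $m_\ell=c_\ell$. For $e_-$ set $m_\ell=(c_\ell-(\xi_\ell)_-)_+$. Let $w_\ell=c_\ell-\overline P_{\ell+1}c_{\ell+1}$ for $\ell<J$, and $w_J=c_J$. Then
$$
0\le w_\ell\le c_\ell,\qquad \sum_{k\ge\ell}\Pi_kw_k=\Pi_\ell c_\ell\le e_\pm.
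$$
Since $e$ vanishes on $K$, the vectors $c_\ell$ and $w_\ell$ involve only hats that vanish on $K$. These hats have energy $\asymp1$.

For $e_-$, induction from $e_-\le y$ gives $m_\ell\le s_\ell$ and $c_\ell\le I_\ell s_{\ell-1}$. Hence, with the sign of the part under consideration, $\pm\varepsilon w_\ell$ is admissible in (4.1) for $0<\varepsilon\le1$.

*Step 2 (Stability).* Put $o_k=c_k-m_k$. It is bounded by $|\xi_k|$ and supported on untruncated hats, so $\|o_k\|^2\lesssim\delta_k$.

For a node $p$ of level $\ell$, let $\mathcal B_p$ be the box of radius $3\cdot2^\ell$ about $p$ in the closed grid. Consider the values of $c_\ell$ and $c_{\ell+1}$ within sup-distance $2^\ell$ of $p$, including boundary zeros. By the recursion they lie between
$$
\min_{\mathcal B_p}e_\pm-\sum_{k\le\ell}\max_{\mathcal B_p}o_k\qquad\text{and}\qquad\max_{\mathcal B_p}e_\pm.
$$
The length of this interval bounds $w_\ell(p)$ and the differences of $c_\ell$ at $p$.

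The two-dimensional discrete Sobolev inequality [15] bounds the squared oscillation of a grid function on $\mathcal B_p$ by $C(\ell+1)$ times its Dirichlet energy on $\mathcal B_p$. The boxes of one level have bounded overlap. Summing over $p$ therefore gives
$$
\|w_\ell\|^2+\|\Pi_\ell c_\ell\|_A^2\lesssim JY^2.
$$

*Step 3 (Descent).* Lemma 2.2 gives $|\langle r(y),w_0\rangle|\lesssim\sqrt{J\delta}\,Y$. For $\ell\ge1$, (4.1) gives
$$
\pm\langle r(z_{\ell-1}),\Pi_\ell w_\ell\rangle\le\delta_\ell/\varepsilon+C\varepsilon JY^2.
$$
Moreover,
$$
\Big|\sum_{\ell\ge1}\langle r(y)-r(z_{\ell-1}),\Pi_\ell w_\ell\rangle\Big|=\Big|\sum_{k=1}^{J-1}\langle A(z_k-z_{k-1}),\Pi_{k+1}c_{k+1}\rangle\Big|\lesssim J\sqrt\delta\,Y.
$$
Add these bounds for both signs, and let $\varepsilon$ be a small multiple of $J^{-2}$. Young's inequality gives $\langle r(y),e\rangle\le CJ^2\delta+\frac12\|e\|_A^2$. By (1.2), $F(y)-F(x^K)\lesssim J^2\delta$. This proves efficiency, and Theorem 2.4 gives the rate. ∎

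## 5. No acceleration for general convex problems

We now minimize a general $L$-smooth, $\mu$-strongly convex function $f$ over $x\ge0$. We give the method the best possible coarse correction. An *ideal cycle* takes $\nu$ projected gradient steps of size $1/L$, and then minimizes $f$ exactly over the nonnegative vectors supported in the current support.

**Theorem 5.1.** For all integers $\nu,m\ge1$ there are a function $f$ with $L/\mu=1+2400\nu m^2$ and a point $x^0$ such that ideal cycles satisfy
$$
f(x^k)-f^*\ge\Big(1-2401\,\nu k\,\frac\mu L\Big)\big(f(x^0)-f^*\big),\qquad 0\le k\le m^2.
$$

*Proof.* Work in dimension $m^2+1$, and put $\gamma=300\nu$ and $\mu=1/(8\gamma m^2)$. For $0\le j\le m^2$ define
$$
x^j_l=\gamma\min\{(j-l+1)_+,m\},\qquad v^j_l=\begin{cases}1,&l=j+1,\\ 1/m,&l\in\{j+3,j+5,\dots\},\\ 0,&\text{otherwise.}\end{cases}
$$
Then $\|v^j\|^2\le2$. The vector $x^i-x^j$ has maximum norm at most $\gamma m$ and $\ell_1$-norm at most $\gamma m|i-j|$. So $\|x^i-x^j\|^2\le\gamma^2m^2|i-j|$.

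For $i\le j$ we have $\langle v^j,x^i\rangle=0$. For $i=j+p$ with $p\ge1$,
$$
\langle v^j,x^i\rangle=\gamma\min(p,m)+\frac\gamma m\sum_{l\ge1}\min\{(p-2l)_+,m\}\ge\frac{\gamma p}4.
$$
Indeed, the first term suffices if $p\le4m$. Otherwise at least $(p-m-1)/2$ summands equal $m$.

Define
$$
q_j(x)=-\frac{\gamma j}8-\langle v^j,x\rangle+\frac\mu2\|x-x^j\|^2=\frac\mu2\|x\|^2+\ell_j(x).
$$
Here $\ell_j$ is affine, and its gradient $g_j=-v^j-\mu x^j$ has norm at most 2. The bounds above give $\ell_i(x^i)-\ell_j(x^i)\ge\gamma/16$ for $i\ne j$. Put
$$
f(x)=\frac\mu2\|x\|^2+\min_z\Big\{\max_j\big(\ell_j(z)+\tfrac12\|g_j\|^2\big)+\tfrac12\|z-x\|^2\Big\}.
$$
This function is $\mu$-strongly convex and $L$-smooth with $L=1+\mu$. If $\|x-x^i\|\le2\nu$, then at $z=x-g_i$ the maximum is attained only by the index $i$, because $\gamma/16>4(2\nu+2)+2$. Hence $f=q_i$ near that ball.

Starting from $x^j$, the $\nu$ gradient steps therefore lead to $y=x^j+\alpha v^j$ with $0<\alpha\le\nu$. The support of $y$ contains that of $x^{j+1}$. By parity, it is disjoint from the support of $\nabla f(x^{j+1})=-v^{j+1}$. So the ideal cycle returns $x^{j+1}$.

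Finally, $f(x^k)=-\gamma k/8$ and $f^*\le-\gamma m^2/8$. Thus $f(x^k)-f^*\ge(1-k/m^2)(f(x^0)-f^*)$, and $1/m^2\le2401\nu\mu/L$. ∎

The same iterates arise if the constraint is replaced by $\Lambda\sum_i(-x_i)_+$ with any $\Lambda>0$. So the example also belongs to the finite-valued class of [1].

## 6. Conclusion

On nondegenerate obstacle problems with contact, two-level multigrid with adaptive restriction has worst-case contraction factor $1-\Theta(h)$. In two dimensions the V-cycle matches this up to a factor $\log^2(1/h)$. The gain over the smoother comes from the elliptic structure, which prevents the flux into the frozen set from being spread thinly. For general strongly convex problems there is no such gain.

**Future works.** The following questions remain open.

- Does the V-cycle attain the same rate, up to logarithms, for $d\ge3$?
- Does Theorem 2.5 extend to variable coefficients and to the minimal surface energy?
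- Are cycles with rediscretized coarse objectives, or with projected Newton corrections, efficient in the sense of Definition 2.1?

## 7. Appendix

### 7.1. The proof of Lemma 3.1

Optimality gives $r(x^*)\le0$, with equality where $x^*>0$. It also gives $r=0$ on $W$, and $r\le0$ on $Z\setminus K$.

(a) On $\{x>x^*\}$ we have $\Delta(x-x^*)\ge0$, so this set is empty by the maximum principle. In the same way, $x^*$ lies below every nonnegative $z$ with $\Delta z+b\le0$ that dominates it on the boundary. It lies above every $z$ with $\Delta z+b\ge0$ that it dominates on the boundary.

Let $g^l_i=C\,i_l(n-i_l)$ for $1\le l\le d$, with $C$ large. Comparison with $X\pm g^l$ gives $|x^*-X|\lesssim n\operatorname{dist}(\cdot,\partial\Omega)$. This proves $x^*\lesssim n^2$, and the difference bound on edges that touch $\partial\Omega$. For a unit lattice vector $\iota$, compare $x^*$ with $x^*(\cdot+\iota)+Cn+g^1/n$ on $\Omega\cap(\Omega-\iota)$. This gives the difference bound on all other edges.

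(b) On $Z$ we have $\Delta x\ge0$. Thus $b\le0$ on $Z\setminus K$, and $b\le0$ on $K$ by hypothesis. The bounds on $\Delta x$ follow from $v=(\Delta x+b)_+$.

Where $x^*>0$, we have $\Delta e=-r\ge-v$. Where $x^*=0$, we have $e=0$ and so $\Delta e\ge0$. The upper bound follows from $\Delta x^*\le-b$ and $\Delta x\ge-C$.

(c) The first claim follows from (1.2) and $e\ge0$. The second follows from $\sum_{\rm edges}(e_i-e_j)^2=-\sum e\Delta e$ and (b). Poincaré's inequality then gives $D\le\|v\|\,\|e\|\lesssim n\|v\|\sqrt D$.

(d) Let $i\in\Omega$ with $b_i>0$, and put $\varrho=cnb_i$. For small $c$, we have $b\ge b_i/2$ at the nodes of $\Omega$ within distance $\varrho$ of $i$. By (b), these nodes lie in $W$, so $\Delta x\le-b_i/2$ there.

The function $j\mapsto\frac{b_i}{4d}(\varrho^2-|j-i|^2)$ has Laplacian $-b_i/2$. It is nonpositive outside the ball, and for small $c$ it is at most $x$ on $\partial\Omega$. The maximum principle gives $x_i\gtrsim n^2b_i^3$. ∎

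### 7.2. The proof of Lemma 3.2

*Construction.* Solve $(\omega-\Delta)\Theta_0=2ev+\omega e^2$ on the torus. The solution is even and positive. Since $\Delta(e^2)\ge2e\Delta e\ge-2ev$, the maximum principle gives $\Theta_0\ge e^2$. Summing the equation, and using Lemma 3.1(c) together with $e=0$ on $\Gamma$, we get
$$
\sum\omega\Theta_0=2D+\sum\omega e^2\lesssim D.
$$
Put $t=\lambda^2n^{-2}\min(\Theta_0,\max e^2)$. A minimum of supersolutions is a supersolution, so $\Delta t\le\omega t$. This also gives $t_j\le(2d+1)t_i$ for $j\sim i$, and (3.1) follows.

The bound $\lambda D/n\le V$ is immediate. Since $\sum\Delta t=0$, we have $\sum|\Delta t|\le2\sum\omega t$. Therefore
$$
n\sum\omega t+n\sum|\Delta t|\lesssim\lambda^2D/n\le\lambda V\le E.\tag{7.1}
$$
In particular $\sum t\lesssim\lambda^2D$, which gives (3.2).

*The sum $\sum\omega tH$.* The term $n$ in $H$ is covered by (7.1). Outside $\Gamma_2$, the Cauchy–Schwarz inequality gives
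$$
n^{-2}\sum_it_i\max_{j\sim i}|e_j-e_i|\lesssim n^{-2}\Big(\lambda^2n^2\sum t\Big)^{1/2}D^{1/2}\lesssim\lambda^2D/n\le E.
$$
Near $\Gamma$, Green's identity and Lemma 3.1(b) give
$$
\sum_\Gamma t\Delta e=\sum e\Delta t-\sum_{W\cup Z}t\Delta e\le Cn^2\sum\omega t+\sum tv\lesssim nE,
$$
where we used $\sqrt t\lesssim\lambda n$. On $\Gamma$, $\Delta e$ is the sum of the neighboring values of $e$. So the sum of $te$ over the nodes at distance 1 from $\Gamma$ is $\lesssim nE$.

Off $\Gamma$, the bound $\Delta e\le C$ gives $e_j\le2de_i+C$ for $j\sim i$. This extends the estimate to distances 2 and 3. Hence $\sum_{\Gamma_2}\omega tH\lesssim E$.

*The sums involving $T$.* Let $\Phi=2\sqrt t+\sqrt\tau\log t$. Its derivative in $t$ is at least $\sqrt s/t$. By (3.1), its oscillation over the torus is $\lesssim_an$. Hence
$$
\sum t\sqrt s\,T^2\lesssim\sum_{\rm edges}(t_j-t_i)(\Phi_j-\Phi_i)=-\sum(\Phi-\min\Phi)\Delta t\lesssim_an\sum|\Delta t|\lesssim E.
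$$
Finally, $t\le s\lesssim n^2$ gives $tN^2/s^{3/2}\lesssim t\sqrt s\,T^2+n\omega t$. This proves (3.3). ∎

### 7.3. The proof of Lemma 3.3

If $i\in Z$, then $M\le G_i=\max_{j\sim i}x_j\le\Delta x_i\le v_i+C$. For large $M$ this gives $v_i\ge1$, and the first claim follows.

Now let $i\notin Z$. The function $X-x$ vanishes on $\partial\Omega$. Let $U$ be its *odd* extension to the torus. Then $\Delta U=0$ on $\Gamma$, and $\Delta U=\pm(\Delta X+b-r)$ in each copy of $\Omega$. At every node $m$,
$$
G_m=\max_{l\sim m}\Big|U_l-\frac{X_l}{X_m}U_m\Big|.
$$
Let $j=i+\iota$ attain the maximum at $i$, and define
$$
\alpha_m=\frac{X_{m+\iota}}{X_m}-1,\qquad p_m=U_{m+\iota}-U_m-\alpha_mU_m.
$$
Then $G\ge|p|$ everywhere, with equality at $i$. Hence $\Delta G_i\ge-|\Delta p_i|$, where
$$
\Delta p_i=\Delta U_j-\Delta U_i-\alpha_i\Delta U_i-\sum_{l\sim i}(\alpha_l-\alpha_i)U_l.
$$
Note that $r_i=0$ and $|\alpha|\lesssim1/n$.

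- If $i\notin\Gamma_2$, the first three terms total at most $|r_j|+C/n$ in absolute value. The last sum equals $U_i\Delta\alpha_i+\sum_{l\sim i}(\alpha_l-\alpha_i)(U_l-U_i)$. The first and second differences of $\alpha$ are $O(n^{-2})$ and $O(n^{-3})$, so this sum is $O(H_i/n^2)$.
- If $i\in\Gamma_2$, the first three terms total at most $|r_j|+C$. Also $|U_l|\lesssim n+e_l\lesssim H_i$, so the last sum is $O(H_i/n)$.

In both cases $|\Delta p_i|\le C\omega_iH_i+|r_j|$.

If $j\notin Z$, then $r_j=0$ and we are done. If $j\in Z$, then $x_i\le\Delta x_j\le v_j+C$, and $M\le G_i=(X_j/X_i)x_i$. For large $M$ this forces $v_j\ge1$. Thus $x_i\lesssim v_j$ and $|r_j|\lesssim v_j$, which gives $|r_j|\lesssim v_j^2/x_i$. ∎

## References

[1] A. Ang, H. De Sterck and S. Vavasis, *MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization*, arXiv:2302.04077.

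[2] L. Badea, *Global convergence rate of a standard multigrid method for variational inequalities*, IMA J. Numer. Anal. 34 (2014).

[3] A. Brandt and C. W. Cryer, *Multigrid algorithms for the solution of linear complementarity problems arising from free boundary problems*, SIAM J. Sci. Stat. Comput. 4 (1983).

[4] L. A. Caffarelli, *A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets*, Boll. Un. Mat. Ital. A 18 (1981).

[5] L. Chen, R. Peng and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629.

[6] G. Cui, Z. Wei and M. Yang, *Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance*, arXiv:2609.12076.

[7] C. Gräser and R. Kornhuber, *Multigrid methods for obstacle problems*, J. Comput. Math. 27 (2009).

[8] C. Gräser and O. Sander, *Truncated nonsmooth Newton multigrid methods for block-separable minimization problems*, IMA J. Numer. Anal. 39 (2019).

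[9] R. Kornhuber, *Monotone multigrid methods for elliptic variational inequalities I*, Numer. Math. 69 (1994).

[10] J. Mandel, *A multilevel iterative method for symmetric, positive definite linear complementarity problems*, Appl. Math. Optim. 11 (1984).

[11] V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.

[12] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.

[13] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math. 93 (2003).

[14] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. 161 (2017).

[15] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

[16] *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.
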